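\documentclass[11pt]{article}

\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{natbib}
\usepackage[colorlinks=true,citecolor=blue,linkcolor=blue,urlcolor=blue]{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\reach}{\rightsquigarrow}
\newcommand{\eps}{\varepsilon}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{A Simple Proof That Hierarchies Embed\\ in Dimension Linear in Treewidth}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Dense retrieval represents queries and documents by vectors and reads relevance off their inner product. When the documents form a hierarchy, the inner product should be positive exactly when one node reaches the other in a directed graph. Gokhale et al.\ recently proved, by recursion on balanced separators, that dimension $O(t\log n)$ suffices for graphs with $n$ vertices and treewidth $t$.

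We give a shorter proof that starts from the definition of treewidth and uses no balanced separators. Each vertex adds up the vectors of at most $t$ earlier vertices and takes a tiny step in a direction orthogonal to them. The resulting dimension is $2t+4$. Thus the simpler argument also removes the factor $\log n$, and its bound is optimal up to a constant factor.
\end{abstract}

\section{Introduction}

Many retrieval systems map a query $u$ to a vector $a_u$ and a document $v$ to a vector $b_v$, and return the documents for which $\ip{a_u}{b_v}$ is large. A basic question about any notion of relevance is how many dimensions are needed to represent it in this way. In \emph{hierarchical retrieval}, studied by \citet{you2025}, queries and documents are the nodes of a directed graph, such as a taxonomy, and relevance is reachability. The maps $a$ and $b$ form a \emph{reachability embedding} if $\ip{a_u}{b_v}>0$ holds exactly when $u$ reaches $v$.

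The main theorem of \citet[Theorem~5.1]{gokhale2026} states that every directed graph with $n$ vertices and treewidth $t$ has a reachability embedding of dimension $O(t\log n)$. Their proof, the only one we know of, starts from the balanced separator theorem of \citet{robertson1986}. A partitioning lemma groups the components left by the separator into two balanced sides. The sides are embedded recursively and then joined by two more blocks of coordinates: one suppresses false positives between the sides, and the other records paths through the separator. Each of the $O(\log n)$ levels costs up to $t+3$ coordinates. It is natural to ask whether the balancing, and the logarithm that comes with it, are needed.

\begin{table}[ht]
\centering
{\renewcommand{\arraystretch}{1.5}
\begin{tabular}{c|c|c}
 & \textbf{Upper Bound} & \textbf{Lower Bound}\\ \hline
\citet{gokhale2026} & $O(t\log n)$ & $\Omega\bigl(t/\log\frac nt\bigr)$\\ \hline
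This paper & $2t+4$ (Theorem~\ref{thm:main}) & $\Omega(t)$ (Section~\ref{sec:lb})
\end{tabular}}
\caption{Worst-case embedding dimension for $n$ vertices and treewidth at most $t$.}
\label{tab:results}
\end{table}

\paragraph{Our results}
We show that neither is needed (Table~\ref{tab:results}). We walk down a tree decomposition, of any depth, and define the vectors of each vertex by a single rule, equation~\eqref{eq:rule}. There is no separator theorem, no partitioning lemma, no joining of embeddings and no recurrence for the dimension. The dimension bound comes from the fact that any $2t$ vectors in $\mathbb R^{2t+1}$ have a common unit normal. The proof, in Section~\ref{sec:tw}, relies on no outside result.

Like the theorem of Gokhale et al., ours is a statement about dimension. Our coordinates involve scales that are doubly exponentially small in $n$, so we do not propose the construction as a practical replacement for theirs. Appendix~\ref{app:related} credits the earlier ideas that we use.

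\section{Preliminaries}\label{sec:prelims}

Let $G=(V,E)$ be a directed graph with $n\ge1$ vertices. We write $u\reach v$ if $G$ has a directed path from $u$ to $v$. Paths of length zero count, as they do in the treewidth proof of \citet{gokhale2026}.\footnote{The convention is immaterial. To count only walks of positive length, give each vertex $u$ a new source $u'$ with the same out-neighbors, put $u'$ in every bag containing $u$, and use $a_{u'}$ in place of $a_u$. The treewidth grows to at most $2t+1$.}

\begin{definition}[Reachability Embedding]
Two maps $a,b:V\to\mathbb R^d$ form a reachability embedding of $G$ of dimension $d$ if, for all $u,v\in V$,
\[
\ip{a_u}{b_v}>0\iff u\reach v .
\]
\end{definition}

Treewidth ignores the directions of the edges.

\begin{definition}[Treewidth]
A tree decomposition of $G$ is a tree with a subset of $V$, called a bag, at each node. The two ends of every edge must share a bag, and the bags containing any given vertex must form a nonempty connected subtree. The treewidth of $G$ is the least $t$ for which some tree decomposition has at most $t+1$ vertices in every bag.
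\end{definition}

\section{Reachability Embeddings of Dimension Linear in Treewidth}\label{sec:tw}

We now prove the upper bound. The graph may contain directed cycles.

\begin{theorem}\label{thm:main}
Every directed graph of treewidth $t$ has a reachability embedding of dimension $2t+4$.
\end{theorem}

This contains the $O(t\log n)$ theorem, since $2t+4\le 6t\log_2 n$ for $t\ge1$ and $n\ge2$.

The idea is that a vertex reaches earlier vertices only through the other members of its bag, so it can inherit their vectors by summation. It also needs a direction of its own. We require this direction to be orthogonal only to the vectors in its bag, which lets us reuse directions instead of adding coordinates. Inner products within a bag then represent reachability exactly. Other pairs incur small errors, and subtracting one squared distance prevents these from becoming false positives.

We first put the decomposition in a standard form, in which each bag introduces one vertex. We denote the parent of a node $v$ by $\pi(v)$.

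\begin{lemma}\label{lem:form}
Let $G$ have treewidth $t$. Its vertices can be numbered $1,\dots,n$ and arranged in a tree $T$ with root $1$ and $\pi(v)<v$ for $v>1$, and given sets $N_v\subseteq V$ of size at most $t$, so that with $B_v=N_v\cup\{v\}$:
\begin{enumerate}
\item[(i)] $N_1=\emptyset$, and $N_v\subseteq B_{\pi(v)}$ for $v>1$;
\item[(ii)] if $u<v$, every path of $G$ between $u$ and $v$, in either direction, meets $N_v$ (possibly at $u$).
\end{enumerate}
\end{lemma}

\begin{proof}
Root an optimal tree decomposition at a nonempty bag. Call a vertex \emph{new} in the highest bag that contains it. A bag with no new vertex is a subset of its parent, so merge it into its parent. Replace a bag with several new vertices by a downward path of bags that adds them one at a time. This gives a tree decomposition with exactly one new vertex per bag. Name each node after its new vertex $v$, let $N_v$ be the rest of its bag, and number the nodes from the top down. Then (i) holds.

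For (ii), let $D$ consist of $v$ and its descendants in $T$. Since $u\notin D$, the path has an edge with ends $y\in D$ and $y'\notin D$. A bag containing both lies at or below the node $y$, hence in $D$. The vertex $y'$ is also in its own bag, which lies outside $D$. The tree path between these two bags passes through $v$, so $y'\in B_v\setminus\{v\}=N_v$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Apply Lemma~\ref{lem:form}. By (i), all members of $N_v$ are smaller than $v$. Let $\eps\in(0,1)$ be small and put $\eps_v=\eps^{4^v}$, so that $\eps_{v+1}=\eps_v^4$.

\paragraph{Coordinate construction.}
For $v=1,\dots,n$ in turn we define $f_v,g_v\in\mathbb R^{2t+1}$. Choose any unit vector $e_v$ orthogonal to the at most $2t$ vectors $f_w,g_w$ with $w\in N_v$, and set
\begin{equation}\label{eq:rule}
f_v=\eps_v^3e_v+\sum_{w\in N_v:\;v\reach w}f_w,
\qquad
g_v=\eps_v^3e_v+\sum_{w\in N_v:\;w\reach v}g_w .
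\end{equation}
Let $x_1=0$ and $x_v=x_{\pi(v)}+\eps_v$ for $v>1$. The embedding is
\[
a_v=(f_v;\,-x_v^2,\,2x_v,\,-1),\qquad b_v=(g_v;\,1,\,x_v,\,x_v^2).
\]
It has dimension $2t+4$, and $\ip{a_u}{b_v}=\ip{f_u}{g_v}-(x_u-x_v)^2$.

\paragraph{Correctness.}
Inner products and reachability obey the same recursion, up to one error term. Indeed, for $p<q$, rule~\eqref{eq:rule} and property (ii) give
\begin{equation}\label{eq:rec}
\begin{gathered}
\ip{f_p}{g_q}=\sum_{w\in N_q:\;w\reach q}\ip{f_p}{g_w}\;+\;\eps_q^3\ip{f_p}{e_q},\\
p\reach q\iff p\reach w\text{ for some $w$ in this sum.}
\end{gathered}
\end{equation}
For $p>q$ we expand $f_p$ instead. That case is symmetric, because reversing all edges exchanges $f$ and $g$.

\medskip\noindent
\textbf{Step 1: pairs in a bag.} We show by induction on $z$ that, for all $p,q\in B_z$,
\begin{equation}\label{eq:bag}
\ip{f_p}{g_q}\ge\eps_z^6\ \text{ if }p\reach q,
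\qquad
\ip{f_p}{g_q}=0\ \text{ otherwise.}
\end{equation}
For $p,q\in N_z$ this is inherited from the parent of $z$, by (i). For $p\in N_z$ and $q=z$ it then follows from \eqref{eq:rec}, whose error term vanishes by the choice of $e_z$. The same goes for $p=z$ and $q\in N_z$. Finally, $\ip{f_z}{g_z}$ equals $\eps_z^6$ plus a sum of terms $\ip{f_w}{g_{w'}}\ge0$ with $w,w'\in N_z$. This proves \eqref{eq:bag}. In particular $\ip{a_z}{b_z}>0$ for every $z$.

\medskip\noindent
\textbf{Step 2: all pairs.} Below, the constants in $O(\cdot)$ may depend on $n$, but not on $\eps$ or on the unit vectors chosen. By \eqref{eq:rule}, every $f_v$ and $g_v$ has norm $O(1)$.

Fix $u\ne v$, and let $z$ be their lowest common ancestor in $T$. Let $L$ and $R$ be the tree paths from $u$ and from $v$ up to $z$, with $z$ removed. They are disjoint and not both empty. Let $j=\min(L\cup R)$, so $j>z$.

We claim that \eqref{eq:bag} holds up to an additive error $O(\eps_j^3)$ for all $p\in L\cup B_z$ and $q\in R\cup B_z$. We use induction on $p+q$. If $p,q\le z$, then both lie in $B_z$ and Step~1 applies. Otherwise $p\neq q$, and by symmetry we may assume $p<q$, so that $q\in R$. Iterating (i) gives $N_q\subseteq R\cup B_z$. Hence the induction hypothesis applies to every pair $(p,w)$ in \eqref{eq:rec}. The error term there is $O(\eps_j^3)$, since $q\ge j$, and the claim follows.

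We apply the claim to $(p,q)=(u,v)$. Since
\[
x_u-x_v=\sum_{s\in L}\eps_s-\sum_{s\in R}\eps_s=\pm\eps_j+O(\eps_j^4),
\]
we obtain
\[
\ip{a_u}{b_v}=\gamma-\eps_j^2+O(\eps_j^3),
\qquad\text{where $\gamma\ge\eps_z^6$ if $u\reach v$, and $\gamma=0$ otherwise.}
\]
As $j>z$, we have $\eps_j^2\le\eps_z^8$. So for all sufficiently small $\eps$, the inner product is positive if $u\reach v$ and negative otherwise. There are finitely many pairs, so one $\eps$ works for all of them.
\end{proof}

\section{A Matching Lower Bound on the Dimension}\label{sec:lb}

Theorem~\ref{thm:main} is tight up to a constant factor for every $n>t\ge1$. By \citet[Theorem~6.3]{gokhale2026}, some directed acyclic graph (DAG) on $t+1$ vertices requires dimension $\Omega(t)$. Its treewidth is at most $t$, and adding isolated vertices preserves both facts. For large $n$, the standard argument that sign rank is at least VC dimension \citep[see][]{alon2016} gives an explicit constant.

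\begin{proposition}
For $t\ge1$ and $n\ge t+2^t$, some DAG with $n$ vertices and treewidth at most $t$ has no reachability embedding of dimension less than $t$.
\end{proposition}

\begin{proof}
Take sinks $1,\dots,t$ and, for each set $S$ of sinks, a source $u_S$ with edges to the members of $S$. The bags $\{1,\dots,t,u_S\}$ show that the treewidth is at most $t$. Pad the graph with isolated vertices. In dimension less than $t$ there is a relation $\sum_{i=1}^t c_ib_i=0$ in which $S=\{i:c_i>0\}$ is nonempty. Each term of $\sum_i c_i\ip{a_{u_S}}{b_i}$ is nonnegative, and the terms with $i\in S$ are positive. But the sum is zero, a contradiction.
\end{proof}

\begin{thebibliography}{99}

\bibitem[Abraham et~al.(2012)]{abraham2012}
I.~Abraham, D.~Delling, A.~V. Goldberg, and R.~F. Werneck.
Hierarchical hub labelings for shortest paths. In \emph{ESA}, 2012.

\bibitem[Alon et~al.(2016)]{alon2016}
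N.~Alon, S.~Moran, and A.~Yehudayoff.
Sign rank versus VC dimension. In \emph{COLT}, 2016. arXiv:1503.07648.

\bibitem[Bodlaender(1998)]{bodlaender1998}
H.~L. Bodlaender.
A partial $k$-arboretum of graphs with bounded treewidth. \emph{Theoretical Computer Science}, 209, 1998.

\bibitem[Cohen et~al.(2003)]{cohen2003}
E.~Cohen, E.~Halperin, H.~Kaplan, and U.~Zwick.
Reachability and distance queries via 2-hop labels. \emph{SIAM Journal on Computing}, 32(5), 2003.

\bibitem[Felsner et~al.(2020)]{felsner2020}
S.~Felsner, T.~M\'esz\'aros, and P.~Micek.
Boolean dimension and tree-width. \emph{Combinatorica}, 40, 2020. arXiv:1707.06114.

\bibitem[Gokhale et~al.(2026)]{gokhale2026}
P.~Gokhale, P.~Indyk, Y.~Liu, S.~Silwal, T.~C. Wang, and H.~Xu.
Compact geometric representations of hierarchies. arXiv:2606.18520, 2026.

\bibitem[Hatami and Hatami(2024)]{hatami2024}
H.~Hatami and P.~Hatami.
Structure in communication complexity and constant-cost complexity classes. arXiv:2401.14623, 2024.

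\bibitem[Joret et~al.(2023)]{joret2023}
G.~Joret, P.~Micek, M.~Pilipczuk, and B.~Walczak.
Cliquewidth and dimension. arXiv:2308.11950, 2023.

\bibitem[Laurent and Varvitsiotis(2014)]{laurent2014}
M.~Laurent and A.~Varvitsiotis.
A new graph parameter related to bounded rank positive semidefinite matrix completions. \emph{Mathematical Programming}, 145, 2014.

\bibitem[Lov\'asz et~al.(1989)]{lovasz1989}
L.~Lov\'asz, M.~Saks, and A.~Schrijver.
Orthogonal representations and connectivity of graphs. \emph{Linear Algebra and its Applications}, 114/115, 1989.

\bibitem[Robertson and Seymour(1986)]{robertson1986}
N.~Robertson and P.~D. Seymour.
Graph minors. II. Algorithmic aspects of tree-width. \emph{Journal of Algorithms}, 7(3), 1986.

\bibitem[You et~al.(2025)]{you2025}
C.~You et~al.
Hierarchical retrieval: The geometry and a pretrain-finetune recipe. In \emph{NeurIPS}, 2025.

\end{thebibliography}

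\appendix

\section{Further Related Work}\label{app:related}

\paragraph{Sources of the ingredients.}
From \citet{gokhale2026} we keep two ideas: certifying a path at a separating vertex, and overriding false positives by a negative term of larger scale. Certifying reachability at an intermediate vertex is also the principle of 2-hop labels \citep{cohen2003}. Rule~\eqref{eq:rule} can be viewed as a vector version of building such a label from the labels of higher neighbors \citep{abraham2012}. Lemma~\ref{lem:form} is a form of the classical description of treewidth by elimination orderings \citep[see][]{bodlaender1998}. The term $-(x_u-x_v)^2$ is the usual device for showing that equality has sign rank at most three \citep[see][]{hatami2024}.

Choosing vectors one at a time, each orthogonal to a few earlier ones, is familiar from orthogonal representations of graphs \citep{lovasz1989}. It is also known that the entries of a Gram matrix on the edges of a graph of treewidth $t$ can be realized in dimension $t+1$ \citep{laurent2014}. This resembles our Step~1, but it gives no control over the remaining pairs.

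\paragraph{Bounds independent of $n$.}
\citet{felsner2020} proved that reachability in a DAG of treewidth $t$ is a Boolean function of comparisons in a bounded number of linear orders. \citet{joret2023} reduced this number to $2^{O(t^2)}$ using Colcombet's factorization theorem. Bounded sign rank is preserved by bounded Boolean combinations \citep[see][]{hatami2024}, so for DAGs these results already imply some dimension bound that depends only on $t$. That bound is far from linear in $t$ and does not yield the $O(t\log n)$ theorem. To our knowledge, the linear bound is new.

\end{document}
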